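# Global Stability of Polynomial Monotone Differential Equations Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable Lyapunov functions certify the stability of many monotone systems, but on unbounded domains they need not exist. We show that an exact test exists nevertheless. We consider autonomous differential equations on a product of intervals that preserve the componentwise order and have a locally Lipschitz semialgebraic vector field, for example a polynomial or rational one. When the data have rational coefficients, global asymptotic stability, boundedness of trajectories and forward completeness are all decidable, in every dimension and degree. In a semialgebraic family of such systems, the globally stable members form a semialgebraic set. The main step concerns arbitrary continuous functions: any finitely many of them have upper bounds that lie in one Hardy field and touch them at arbitrarily large times. Monotonicity turns these bounds into nonoscillating solutions of a differential inequality. Theorems of Aschenbrenner, van den Dries and van der Hoeven then decide whether such solutions exist. We give no bound on the running time.

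## 1 Introduction

A system of differential equations is *monotone* when ordered initial states produce ordered trajectories [17]. Such systems model flow networks and biochemical reactions, and they serve as comparison systems for interconnections that are not themselves monotone [14]. For a linear monotone system, stability is decided by a linear program. A central aim of the nonlinear theory is to find stability tests that can likewise be run on the vector field.

The main tool has been Lyapunov functions that are sums or maxima of functions of one coordinate. Dirr, Ito, Rantzer and Rüffer [9] construct max-separable functions on compact sets. Feyzmahdavian, Besselink and Johansson [10] use them to characterize local stability. Rüffer and Wirth [15] verify regions of attraction numerically. Coogan [8] derives global separable Lyapunov functions from contraction conditions and, for polynomial systems, searches for them by sum-of-squares programming.

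These methods cannot give an exact global test, because some globally stable monotone systems have no global separable Lyapunov function [9]. The obstacle lies at infinity. A monotone system with one equilibrium and bounded trajectories is globally stable [11], and counting equilibria is a problem of real algebra. Boundedness is harder. A decaying coordinate may drive a growing one, and the outcome depends on their rates. Example 1 below is a cubic system whose stability changes when one equation is multiplied by a positive constant.

In this paper, we prove that global asymptotic stability is decidable for autonomous monotone systems on products of intervals whose vector field is locally Lipschitz and semialgebraic over the rationals. No contraction, hyperbolicity, irreducibility or boundedness is assumed. We also prove that the set of globally stable parameters in a semialgebraic family is semialgebraic. For general polynomial systems, Arnold showed that the set of stable vector fields need not be semialgebraic [2] and asked whether stability can be decided by an algorithm [3]; see [1] for hardness results. We answer the global version of his question for monotone systems. To our knowledge, no decision procedure for this problem was known.

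We rely on the work of Aschenbrenner, van den Dries and van der Hoeven [4, 5], which decides whether algebraic differential inequalities have solutions in a Hardy field, that is, nonoscillating solutions. It does not apply directly, since trajectories of monotone systems can oscillate and can even be chaotic, as follows from [16] by reversing time. Our main contribution is an envelope theorem that removes this obstruction.

The envelope theorem is an analogue, for all derivatives at once, of Valiron's construction of a proximate order [12, Ch. I]. Its proof borrows from [4, Ch. 16] and [6] the analysis of a cut by repeated logarithmic differentiation, and the idea of gluing germs over widely separated intervals. The main theorem of [6] fills countable gaps between elements of a Hardy field. We need exact contact with a function that may belong to no Hardy field.

Section 2 collects notation and cited results, and Section 3 describes the problem. Section 4 states the main results. Sections 5 and 6 prove the envelope theorem, without reference to monotone systems. Section 7 proves the stability criterion and Section 8 gives the algorithm. Applications, discussion and conclusions follow in Sections 9–11.

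## 2 Preliminaries

Inequalities between vectors are componentwise. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.

A *germ* is the germ at $+\infty$ of a real function of $t$. A property holds *eventually* if it holds for all large $t$, and *frequently* if it holds for arbitrarily large $t$. Inequalities between germs are meant eventually. We write $u\preceq v$ for $u=O(v)$ and $u\prec v$ for $u=o(v)$. We put $u^\dagger=u'/u$, and $\int u$ denotes any antiderivative. Every countable set of continuous germs is bounded above by one continuous germ.

A *Hardy field* is a field of germs of $C^\infty$ functions that is closed under differentiation. Its elements have eventually constant sign, so they are eventually monotone and have limits in $[-\infty,\infty]$. Every Hardy field lies in a maximal one. A maximal Hardy field $M$ contains $\mathbb R$ and $t$, is real closed, and is closed under $\int$, $\exp$ and logarithms of positive elements [13]. We use two elementary properties.

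**(H1)** If $S\subseteq\mathbb R^m$ is semialgebraic and $u\in M^m$, then $u(t)\in S$ frequently if and only if $u(t)\in S$ eventually. This holds exactly when $u$ satisfies the defining formula of $S$ in the ordered field $M$.

**(H2)** If $u,\ell\in M$, $u$ is bounded and $\ell\to+\infty$, then $u'/\ell'\to0$. Indeed, a nonzero limit would make $u$ unbounded.

Taking $u=1/W$ in (H2) gives
$$W^\dagger\prec W\ell'\qquad\text{whenever } W,\ell\in M \text{ tend to }+\infty. \tag{1}$$

Let $\mathbb T$ be the ordered differential field of *transseries* [4]. Its elements are formal series built from $t$, real constants, exponentials and logarithms. Its field of constants is $\mathbb R$, and each element is bounded by an iterated exponential $\exp_k(t)$. A *formula* is a first-order formula in $0,1,+,\cdot,<$ and the derivation, with variables ranging over field elements. Thus $c'=0$ expresses that $c$ is real. A *sentence* is a formula without free variables.

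We cite four results.

**(F1)** [4, §16.6] An algorithm decides whether a sentence without parameters holds in $\mathbb T$. Every subset of $\mathbb R^m$ defined by a formula in $\mathbb T$ is semialgebraic.

**(F2)** [5] Every maximal Hardy field satisfies the same sentences as $\mathbb T$, with real parameters allowed.

For the third, a *ball* in $M$ is a set $\{a+mu:u\in M\text{ bounded}\}$, where $a,m\in M$ and $m>0$. Two balls that meet are nested.

**(F3)** [4, 5] Let $M$ be a maximal Hardy field and $\mathcal B$ a chain of balls with empty intersection. Let $P$ be a nonzero differential polynomial over $M$ in one variable. Then there is a ball, given by some $a,m$, that contains a member of $\mathcal B$, and there is $\ell_0\in M$ with $\ell_0\to+\infty$, such that $P(a)\ne0$ and the following holds. For any $\ell\in M$ with $\ell\to+\infty$ and $\ell\preceq\ell_0$, write $P(a+mU)$ as a polynomial in $U,\,dU/d\ell,\,d^2U/d\ell^2,\dots$. Then the coefficient of every nonconstant monomial is $\prec P(a)$.

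**(F4)** [7] Every continuous germ is bounded above by an element of some Hardy field.

We add three comments on these citations. First, the theorem of [5] applies to every Hardy field with no proper differentially algebraic Hardy field extension. Such extensions preserve smoothness, so it covers the $C^\infty$ convention used here.

Second, real parameters in (F2) can be recovered from the parameter-free statement. By (F1) and definable choice in real closed fields, the subset of $\mathbb R^m$ defined by a parameter-free formula has a polynomial description whose coefficients are definable without parameters. Their comparisons with rational numbers are the same in $\mathbb T$ and $M$, so they are the same real numbers.

Third, (F3) says that $P$ has Newton degree zero on the ball. In the notation of [4, §11.4], let $\lambda$ be a pseudolimit of the chain in an extension of $M$. If $Z(M,\lambda)$ were nonempty, [4, Lemma 11.4.8] would give a proper immediate differentially algebraic asymptotic extension of $M$. This is excluded by [4, Theorem 14.0.2], because $M$ is real closed, $\omega$-free and newtonian [5]. The definition of $P\notin Z(M,\lambda)$ then gives (F3).

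## 3 Problem Setup

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where each $\mathcal X_i$ is an interval with nonempty interior. We study
$$\dot x=f(x),\qquad x\in\mathcal X. \tag{2}$$

**Definition 1.** System (2) is *admissible* if:

1. $f$ is locally Lipschitz and semialgebraic;
2. $f_i(x)\le f_i(y)$ whenever $x\le y$ and $x_i=y_i$;
3. $f_i(x)\ge0$ when $x_i$ is the left endpoint of $\mathcal X_i$, and $f_i(x)\le0$ when it is the right endpoint.

The second condition is the Kamke condition for monotonicity. The third keeps trajectories from crossing those faces that belong to $\mathcal X$. A polynomial system on $\mathbb R^n$ is admissible exactly when the off-diagonal entries of its Jacobian are everywhere nonnegative.

Each initial state has a unique maximal forward trajectory $\phi(t,x_0)$. We call it *bounded* if it stays in a compact subset of $\mathcal X$, in which case it exists for all $t\ge0$. The system is *forward complete* if every trajectory exists for all $t\ge0$. An equilibrium $x^*$ is *globally asymptotically stable* (GAS) if it is Lyapunov stable, the system is forward complete, and every trajectory tends to $x^*$.

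We use the comparison principle [17]. If a $C^1$ curve $u$ in $\mathcal X$ satisfies $\dot u\le f(u)$ and $u(0)\le x_0$, then $u(t)\le\phi(t,x_0)$ while both are defined.

Our goal is to decide these properties from a description of $f$.

## 4 Main Results

**Definition 2.** Let $F$ be $\mathbb T$ or a maximal Hardy field. A *subsolution* in $F$ is a pair $(\tau,y)\in F\times F^n$ such that
$$\tau'>0,\qquad y\in\mathcal X,\qquad y'\le\tau' f(y). \tag{3}$$
These are semialgebraic conditions on $(\tau',y,y')$, and they are read in $F$ through their defining polynomial inequalities.

- The *clock* $\tau$ is *finite* if $\tau<c$ for some real $c$.
- The subsolution *escapes* if no real point $c\in\mathcal X$ satisfies $y\le c$.
- It *avoids* $x^*$ if its clock is infinite and $y_i>c>x_i^*$ for some $i$ and some real $c$.

A *supersolution* is a subsolution of the reflected system $\dot x=-f(-x)$ on $-\mathcal X$, with $x^*$ replaced by $-x^*$.

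**Theorem 1.** *Let (2) be admissible.*

*(a) The system is forward complete if and only if no sub- or supersolution in $\mathbb T$ with finite clock escapes.*

*(b) All trajectories are bounded if and only if no sub- or supersolution in $\mathbb T$ escapes.*

*(c) An equilibrium $x^*$ is GAS if and only if no sub- or supersolution in $\mathbb T$ escapes or avoids $x^*$.*

**Theorem 2.** *There is an algorithm whose input is a semialgebraic description, with rational coefficients, of $\mathcal X$, $f$ and an equilibrium $x^*$, in any dimension. It decides whether (2) is admissible. If so, it decides whether the system is forward complete, whether all trajectories are bounded, and whether $x^*$ is GAS.*

**Example 1.** For $d>0$, the cubic system
$$\dot x_1=x_2^3-x_1^3+x_3x_1^2-x_1,\qquad \dot x_2=x_1-x_2,\qquad \dot x_3=-d\,x_3^3 \tag{4}$$
is admissible on $\mathbb R^3$. The signs of the components of $f$ do not depend on $d$. We show in Section 9 that the origin is GAS exactly when $d>1/12$. For no $d$ does the system have a proper, locally Lipschitz Lyapunov function of the form $\sum_iV_i(x_i)$ or $\max_iV_i(x_i)$. ∎

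**Corollary 1.** *Let $\mathcal X$, $f$ and $x^*$ depend semialgebraically on $p\in\mathbb R^m$. The set of $p$ for which the system is admissible and $x^*$ is GAS is semialgebraic. If the family is described with rational coefficients, one can decide whether this set is empty, and whether it contains a given semialgebraic set described with rational coefficients.*

**Corollary 2.** *If (2) is admissible and forward complete, there is an integer $k$ such that every trajectory eventually satisfies $|\phi(t,x_0)|_\infty\le\exp_k(t)$.*

## 5 Cuts in a maximal Hardy field

Fix a maximal Hardy field $M$. A *cut* is a partition $(A,B)$ of $M$ with $A<B$, where either side may be empty. For a convex additive subgroup $\Delta\subseteq M$, we write $w>\Delta$ if $w$ exceeds all its elements. Such a subgroup is closed under multiplication by bounded elements of $M$.

A cut is *centered* if there are $h\in M$, $\sigma\in\{1,-1\}$ and a convex subgroup $\Delta$ such that
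$$\{g\in M:\sigma(g-h)>\Delta\}=\begin{cases}B,&\sigma=1,\\ A,&\sigma=-1.\end{cases}$$
In that case $\Delta=\{d:A+d=A\}$, so the cut determines $\Delta$.

**Lemma 1.** *If a cut is not centered, the balls that meet both of its sides form a nonempty chain with empty intersection.*

*Proof.* Two convex sets that meet both sides intersect, so these balls form a chain.

Given $h\in M$, put $\sigma=1$ if $h\in A$ and $\sigma=-1$ otherwise. Let $D$ be the set of $d\ge0$ for which $h+\sigma d$ is on the same side as $h$. If $D$ were closed under doubling, then $D\cup(-D)$ would center the cut. Hence some $m(h)\in D$ has $2m(h)\notin D$. The ball given by $h,m(h)$ meets both sides.

Let $c=\sup\{r\in\mathbb R:r\,m(h)\in D\}\in[1,2]$ and $g=h+\sigma c\,m(h)$. For each real $\epsilon\in(0,1)$, the elements $g\pm\epsilon m(h)$ lie on opposite sides. Therefore $m(g)\prec m(h)$, and the ball given by $g,m(g)$ does not contain $h$. ∎

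A centered cut with subgroup $\Delta$ has a *derived cut*
$$\big(\{w^\dagger:0<w\in\Delta\},\ \{w^\dagger:w>\Delta\}\big).$$
To see that this is a cut, note that every element of $M$ equals $w^\dagger$ for some $w>0$, unique up to a constant factor. Also, $0<w\prec\tilde w$ implies $w^\dagger<\tilde w^\dagger$.

Starting from a cut $(A_0,B_0)$, form derived cuts $(A_j,B_j)$ for as long as possible. Write $(h_j,\sigma_j,\Delta_j)$ for the data of the centered ones. The sequence either ends with a cut $(A_N,B_N)$ that is not centered, or it is infinite.

For a smooth function or germ $y$, define *coordinates*
$$z_0=y,\qquad w_j=\sigma_j(z_j-h_j),\qquad z_{j+1}=w_j^\dagger, \tag{5}$$
where $z_{j+1}$ is defined only if $w_0,\dots,w_j>0$. A *class of depth $k$* is the set of germs with a prescribed value of $z_k$. Its members are obtained by integrating and exponentiating $k$ times.

If the prescribed value lies in $M$, the whole class lies in $M$, on one side of $(A_0,B_0)$. Values on opposite sides of $(A_k,B_k)$ give classes on opposite sides of $(A_0,B_0)$. Both statements follow by induction from the definition of the derived cut.

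**Lemma 2.** *Suppose the sequence of cuts is infinite.*

*(a) For $j\ge1$, we have $\Delta_{j+1}\subseteq\Delta_j$, and $\Delta_j$ contains a positive germ that is not integrable at $+\infty$.*

*(b) Suppose $\Delta_{\nu+1}=\Delta_\nu$ for some $\nu\ge1$. Take $\ell\to+\infty$ with $\ell'\in\Delta_\nu$. Then for all $j>\nu$ we have $\Delta_j=\Delta_\nu$, and we may choose $h_j=(\ell')^\dagger$ and $\sigma_j=1$.*

*Proof.* Adding $d$ to $w^\dagger$ multiplies $w$ by $e^{\int d}$. Hence
$$\Delta_{j+1}=\{d\in M: e^{\int d}\Delta_j=\Delta_j\}. \tag{6}$$
In particular, for $j\ge1$, $\Delta_j$ contains the group $I$ of integrable germs in $M$.

Let $j\ge1$ and $d>\Delta_j$. Then $d\,e^{-\int d}\in I\subseteq\Delta_j$, whereas its product with $e^{\int d}$ is not in $\Delta_j$. Thus $d\notin\Delta_{j+1}$, which proves the inclusion.

Suppose $\Delta_j=I$. Then $\Delta_{j+1}=I$ too. Put $m=e^{\int h_{j+1}}$, and note that a positive $u\in M$ satisfies $u^\dagger>I$ exactly when $u\to\infty$.

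- If $\sigma_{j+1}=1$, a positive $w$ is nonintegrable exactly when $w\succ m$. Then $m$ is integrable, and $w=m(\int_t^\infty m)^{-1/2}$ gives a contradiction.
- If $\sigma_{j+1}=-1$, a positive $w$ is integrable exactly when $w\prec m$. Then $m$ is not integrable, and $w=m/\int m$ gives a contradiction.

This proves (a).

For (b), write $\Delta=\Delta_\nu$. Given $w>0$, put $d=(w/\ell')^\dagger$. If $d>\Delta$, then $w/\ell'\to\infty$, so (1) gives $d\prec w$ and hence $w>\Delta$. Otherwise $d\le d_0$ for some $d_0\in\Delta$, and $w\preceq e^{\int d_0}\ell'\in\Delta$ by (6). So the derived cut has data $((\ell')^\dagger,1,\Delta)$. A derived cut depends only on the subgroup, so the same holds at every later step. ∎

For an infinite sequence, let $\nu$ be the first index as in (b) and make the choices stated there. If there is no such index, put $\nu=\infty$ and $\ell=t$.

Call a countable Hardy field $H\subseteq M$ *adequate* if it contains all $h_j$. When the sequence is infinite, we also require it to contain $\ell$ and, for each $j\ge1$, a positive nonintegrable element of $\Delta_j$ and an element of $\Delta_j\setminus\Delta_{j+1}$ if there is one. Every countable Hardy subfield of $M$ lies in an adequate one.

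For an infinite sequence and adequate $H$, consider the following countably many conditions on $y$.

**(C1)** $w_j>\alpha$, for $j\ge1$ and $\alpha\in H\cap\Delta_j$; and $w_j<\beta$, for $j\ge1$ and $\beta\in H$ with $\beta>\Delta_j$.

**(C2)** $w_{j+1}<w_j/r$, for $j\ge\nu$ and integers $r\ge1$.

**Lemma 3.** *Suppose the sequence is infinite and $H$ is adequate.*

*(a) If all coordinates of a smooth germ $y$ are defined and each of these conditions holds eventually, then $y$ lies in a Hardy field containing $H$.*

*(b) Let $\mathcal R$ be a finite set of conditions (C1) with $j\le k$. There are $\alpha_k$ with $0<\alpha_k\in\Delta_k$ and $\beta_k>\Delta_k$ such that every germ with $\alpha_k\le w_k\le\beta_k$ eventually satisfies $\mathcal R$. Here $\beta_k\in M$, except that $\beta_k=\infty$ if $\Delta_k=M$.*

*Proof.* (a) We have $w_{j+1}\prec w_j$ for all $j\ge1$. For $j\ge\nu$ this is (C2). For $j<\nu$, apply (C1) to the rational multiples of an element of $H$ in $\Delta_j\setminus\Delta_{j+1}$. Similarly, for $j\geq 1$, each $\kappa\in H$ satisfies $\kappa\prec w_j$ or $\kappa\succ w_j$.

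By (5), the ring $H[w_0,w_1,\dots]$ contains $y$ and is closed under differentiation. Let $R=c\prod_iw_i^{q_i}$, where $0\ne c\in H$ and the finitely many integers $q_i$ are not all zero. Then
$$R^\dagger=\kappa+\sum_iq_i\sigma_{i+1}w_{i+1}\qquad\text{for some }\kappa\in H.$$
If $j$ is the first index with $q_j\ne0$, it follows that $|R^\dagger|\ge w_{j+1}/2$ eventually. By (C1), $w_{j+1}$ is not integrable, so $|R|$ tends to $0$ or $\infty$.

Thus every nonzero polynomial in the $w_j$ over $H$ has one term that dominates all the others. It is therefore eventually nonzero, and the fraction field of the ring is a Hardy field.

(b) Take $\alpha$ with $0<\alpha\in\Delta_j$, take $\beta>\Delta_j$, and let $d\in\Delta_{j+1}$ be positive and nonintegrable. By integration, the inequalities
$$z_{j+1}\ge\alpha^\dagger+d,\qquad z_{j+1}\le\beta^\dagger-d$$
imply $\alpha\prec w_j$ and $w_j\prec\beta$, respectively. Their right sides belong to $A_{j+1}$ and $B_{j+1}$. So they follow from a lower bound on $w_{j+1}$ in $\Delta_{j+1}$ and an upper bound above $\Delta_{j+1}$.

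Combine these with the bounds on $w_{j+1}$ that occur in $\mathcal R$, allowing a factor of two for strictness, and continue up to level $k$. If the subgroups equal $M$, only lower bounds occur. ∎

## 6 An envelope theorem

A germ $y$ is an *envelope* of a continuous germ $\xi$ if $y\ge\xi$ eventually and $y=\xi$ frequently.

**Theorem 3.** *For every countable Hardy field $H$ and every continuous germ $\xi$, some Hardy field containing $H$ contains an envelope of $\xi$.*

Call a germ $y$ *safe* if $y>\xi$ eventually, and *unsafe* if $y<\xi$ frequently. Choose a maximal Hardy field $M\supseteq H$. We may assume that $M$ contains no envelope. Then its unsafe and safe elements form a cut $(A_0,B_0)$. Apply Section 5 to this cut, and enlarge $H$ so that it is adequate.

We will repeatedly bend a safe function toward an unsafe one until it touches $\xi$. The next lemma does this while preserving more and more of the conditions needed to generate a Hardy field.

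**Lemma 4.** *There are increasing finite sets $\mathcal R_k$ of pointwise conditions on a function and its derivatives, nonempty sets $S_k$ of safe germs, and nonempty sets $U_k$ of unsafe germs, with the following properties.*

*(a) A smooth germ that eventually satisfies each $\mathcal R_k$ lies in a Hardy field containing $H$.*

*(b) Let $q$ be a smooth function with germ in $S_k$, and let $\mathcal G$ be $U_k$ or $S_{k+1}$. For every sufficiently large $T$, there are smooth functions $y^s$, $0\le s\le\infty$, such that:*

1. *$y^0=q$, and $y^s(t)=q(t)$ for $t\le T$;*
2. *$y^s(t)$ is continuous in $(s,t)$, including at $s=\infty$, and the family is monotone in $s$ for the pointwise order;*
3. *the germ of $y^s$ lies in $S_k$ if $s<\infty$, and in $\mathcal G$ if $s=\infty$;*
4. *every $y^s$ satisfies $\mathcal R_k$ on $[T,\infty)$;*
5. *if $\mathcal G=S_{k+1}$, then $y^\infty>\xi$ on $[T,\infty)$.*

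*Proof.* **Step 1: conditions and classes for a finite sequence.** Suppose the sequence ends at depth $N$. Enumerate the nonzero differential polynomials over $H$ as $P_1,P_2,\dots$. Let $\mathcal R_k$ require that $z_N$ be defined and that $P_i(z_N)\ne0$ for $i\le k$.

If all these conditions hold eventually, then $z_N$ generates a Hardy field over $H$. Any maximal extension of that field contains $y$, by (5). This proves (a).

Apply (F3) to each $P_i$ and the chain of Lemma 1, obtaining a ball with data $a_i,m_i$. The intersection of the first $k$ of these balls meets both $A_N$ and $B_N$. Choose one element of the intersection from each side. They determine two classes of depth $N$, a safe one $S_k$ and an unsafe one $U_k$. At stage $k$, fix $\ell\to+\infty$ in $M$ slow enough for (F3) to apply to $P_1,\dots,P_k$.

**Step 2: conditions and classes for an infinite sequence.** Choose increasing finite sets $\mathcal R_k$ that exhaust (C1) and (C2), where $\mathcal R_k$ involves only $w_0,\dots,w_k$ and requires them to be positive. Include in $\mathcal R_k$ the conditions
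$$w_j>\ell\ell'\qquad(\nu\le j\le k). \tag{7}$$
These belong to (C1), since $e^\ell\ell'\in\Delta_\nu$ by (6). Part (a) is Lemma 3(a).

Take $\alpha_k,\beta_k$ from Lemma 3(b). If $\Delta_0$ is neither $\{0\}$ nor $M$, every derived cut has two nonempty sides, so $\beta_k\in M$. The classes $w_k=\alpha_k$ and $w_k=\beta_k$ then lie on opposite sides of $(A_0,B_0)$. Name them $S_k$ and $U_k$ accordingly.

If $\Delta_0$ is $\{0\}$ or $M$, then $\Delta_j=M$ for $j\ge1$. We take $\nu=1$, $\ell=t$ and $h_j=0$ for $j\ge1$. The classes $w_k=\alpha_k$ all lie on the same side. For the other side we use the classes $w_k=E$, where $E\to+\infty$ is a germ supplied by (F4) that exceeds every $\alpha_k$.

By (1), $e^{\int E}\succ E$. Members of these classes therefore satisfy $w_0\ge E$ if $\Delta_0=M$, and $w_0\le1/E$ if $\Delta_0=\{0\}$. We take $E$ large enough to meet the applicable requirement below.

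| Case | Classes $w_k=\alpha_k$ | Requirement on $E$ | Classes $w_k=E$ |
|---|---|---|---|
| $\Delta_0=M$, $\sigma_0=1$ | unsafe | $h_0+E>\xi$ eventually | safe |
| $\Delta_0=M$, $\sigma_0=-1$ | safe | $h_0-E<\xi$ eventually | unsafe |
| $\Delta_0=\{0\}$, $\sigma_0=1$ | safe | $h_0+1/E<\xi$ frequently | unsafe |
| $\Delta_0=\{0\}$, $\sigma_0=-1$ | unsafe | $h_0-1/E>\xi$ eventually | safe |

The last two requirements can be met because $h_0$ is unsafe in the third row and safe in the fourth. This again defines $S_k$ and $U_k$.

In all cases, the coordinates $w_1,\dots,w_k$ of a member of $S_k\cup U_k$ lie in a Hardy field containing $\ell$. Such a member eventually satisfies $\mathcal R_k$. The conditions (C1) follow from Lemma 3(b), and the conditions (C2) follow from (7) and (1).

**Step 3: interpolation.** Fix $p\in\mathcal G$. Let $D=N$ in the finite case and $D=k$ in the infinite case. The class of $p$ at depth $D$ is contained in $\mathcal G$.

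The difference $z_D(q)-z_D(p)$ has eventually constant sign. Indeed, either both terms lie in one Hardy field, or we are comparing $E$ with $\alpha_k$. Fix $T_0$ beyond which this sign is constant, $\ell'>0$, and all coordinates in use are defined and smooth, with the $w_j$ positive.

For a smooth $\theta:[T_0,\infty)\to[0,1]$, prescribe
$$z_N=(1-\theta)z_N(q)+\theta z_N(p) \tag{8}$$
in the finite case, and
$$\frac1{w_k}=\frac{1-\theta}{w_k(q)}+\frac{\theta}{w_k(p)} \tag{9}$$
in the infinite case. Recover the earlier coordinates from
$$w_j(t)=w_j(q)(T_0)\exp\int_{T_0}^tz_{j+1},\qquad z_j=h_j+\sigma_jw_j,$$
and call the resulting function $y[\theta]$.

Each operation preserves or reverses the pointwise order. Hence each coordinate up to depth $D$ depends monotonically on $\theta$, and lies between the corresponding coordinates of $y[0]=q$ and $y[1]$. The germ of $y[1]$ is in $\mathcal G$.

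Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $T>T_0$, put
$$\theta_s(t)=\chi\big(\ell(t)-\ell(T)\big)\,\chi\big(s-\ell(t)+\ell(T)\big),\qquad y^s=y[\theta_s],$$
with $\chi(\infty)=1$. Extend $y^s$ by $q$ before $T_0$.

The function $\theta_s$ is nondecreasing in $s$, and $\theta_0=0$. It is eventually $0$ for finite $s$ and eventually $1$ for $s=\infty$. This gives properties 1–3. Property 5 holds once $T$ is so large that $y[0]$ and $y[1]$ both exceed $\xi$ on $[T,\infty)$. Note also that each derivative of $\theta_s$ with respect to $\ell$ is bounded independently of $s$ and $T$.

**Step 4: the conditions are preserved.** In the finite case, fix $i\le k$. By (8),
$$z_N=a_i+m_iu,\qquad u=(1-\theta_s)u_0+\theta_su_1,$$
where $u_0,u_1\in M$ are bounded. By (H2), each $\ell$-derivative of $u$ is bounded for large $t$, uniformly in $s$ and $T$. Hence (F3) gives $P_i(z_N)/P_i(a_i)\to1$ as $t\to\infty$, with the same uniformity. Property 4 follows.

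In the infinite case, the conditions (C1) in $\mathcal R_k$ hold eventually for $y[0]$ and $y[1]$. For large $T$ they therefore hold on $[T,\infty)$ for every $y^s$.

It remains to treat (C2), which occurs only if $k>\nu$. Put $w_{k+1}=(w_k/\ell')^\dagger$, which may have either sign, and $\rho_j=w_{j+1}/w_j$. Lemma 2(b) gives
$$\rho_k=-\frac{d}{d\ell}\Big(\frac{\ell'}{w_k}\Big),\qquad \rho_j^\dagger=w_{j+1}(\rho_{j+1}-1)\quad(\nu\le j<k). \tag{10}$$

By (7) and (H2), the germs $\ell'/w_k(q)$ and $\ell'/w_k(p)$ tend to zero, and so do their $\ell$-derivatives. For large $T$, (9) then gives $\rho_k\le1$ on $[T,\infty)$ for all $s$.

For $\nu\le j<k$, the value $\rho_j(T)$ is that of $q$, and it tends to zero as $T\to\infty$. Choose $T$ so that these values are below $1$ and below all thresholds in $\mathcal R_k$. By (10) and downward induction on $j$, each of these $\rho_j$ is nonincreasing on $[T,\infty)$. This proves property 4. ∎

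**Proof of Theorem 3.** Choose a smooth function $q_1$ with germ in $S_1$, and $t_0$ with $q_1>\xi$ on $[t_0,\infty)$. Suppose that $q_k\ge\xi$ on this interval and that its germ lies in $S_k$.

Apply Lemma 4(b) with $\mathcal G=U_k$. Take $T=T_k\ge k$ later than all times used so far, and such that $q_k>\xi$ on $[T_k,\infty)$. Since $y^0$ is safe and $y^\infty$ is unsafe, the family is nonincreasing in $s$. By continuity, there is a finite $s_1$ for which $y^{s_1}$ is below $\xi$ somewhere after $T_k$.

The germ of $y^{s_1}$ is safe. So there is $T'$ such that $y^s>\xi$ on $[T',\infty)$ for all $s\le s_1$. The continuous function
$$s\mapsto\min_{[T_k,T']}(y^s-\xi)$$
is positive at $0$ and negative at $s_1$. At one of its zeros we obtain a function $\tilde q_k\ge\xi$ that touches $\xi$ after $T_k$ and has its germ in $S_k$.

Now apply Lemma 4(b) to $\tilde q_k$, with $\mathcal G=S_{k+1}$ and $T>T'$, and put $q_{k+1}=y^\infty$. Then $q_{k+1}\ge\xi$, the contact is retained, and $\mathcal R_k$ holds on $[T_k,\infty)$. Later modifications keep this last property because the sets $\mathcal R_k$ increase.

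On each bounded interval the sequence $q_k$ is eventually constant. Its limit is a smooth envelope of $\xi$ that eventually satisfies every $\mathcal R_k$. Lemma 4(a) completes the proof. ∎

## 7 Proof of the stability criterion

**Proposition 1.** *Let $x:[0,T)\to\mathcal X$ be a maximal trajectory of an admissible system. Put $\tau(t)=t$ if $T=\infty$, and $\tau(t)=T-1/t$ otherwise. Then some maximal Hardy field contains a subsolution $(\tau,y)$ with $y\ge x\circ\tau$.*

*Proof.* Put $\xi=x\circ\tau$. Apply Theorem 3 successively to $\xi_1,\dots,\xi_n$, each time over the countable Hardy field generated by the earlier envelopes. This gives envelopes $y_1,\dots,y_n$ in one maximal Hardy field, which also contains $\tau$.

Each $y_i$ lies in $\mathcal X_i$ frequently, hence eventually by (H1). At every sufficiently late contact time of coordinate $i$, the function $y_i-\xi_i$ has a local minimum, and $\xi\le y$ with $\xi_i=y_i$. At these times the Kamke condition gives
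$$y_i'=\xi_i'=\tau'f_i(\xi)\le\tau'f_i(y).$$
By (H1), this inequality holds eventually. So all $n$ inequalities hold together for large $t$, although the contact times of different coordinates may be unrelated. ∎

**Proof of Theorem 1.** Each property in Definition 2 is expressed by a formula with real parameters. By (F2), a subsolution of a given kind exists in $\mathbb T$ if and only if it exists in some maximal Hardy field.

*Necessity.* Let $(\tau,y)$ be a subsolution in a Hardy field, and suppose (3) holds for $t\ge t_0$. In the time variable $\tau(t)-\tau(t_0)$, the comparison principle gives
$$y(t)\le\phi\big(\tau(t)-\tau(t_0),\,y(t_0)\big) \tag{11}$$
while the right side is defined.

Every compact subset of $\mathcal X$ is bounded above by a point of $\mathcal X$. So (11) rules out escape if all trajectories are bounded, or if the system is forward complete and the clock is finite. If $x^*$ is GAS, all trajectories are bounded and (11) also rules out avoidance. Supersolutions are handled by reflection.

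*Sufficiency.* Apply Proposition 1 to a trajectory and to its reflection. If neither resulting subsolution escapes, the trajectory eventually lies between two points of $\mathcal X$. It is then bounded and defined for all time. This proves (b). It also proves (a), because the clocks are finite when $T<\infty$.

Under the hypothesis of (c), all trajectories therefore exist for all time. If $\limsup x_i(t)>x_i^*$ for some $i$, the subsolution of Proposition 1 has a limit above $x_i^*$ in coordinate $i$, so it avoids $x^*$. The case $\liminf x_i(t)<x_i^*$ is symmetric. Hence all trajectories tend to $x^*$.

For Lyapunov stability, take a compact box that is a neighborhood of $x^*$ in $\mathcal X$. Trajectories from this box lie between those from its two extreme corners, so they tend to $x^*$ uniformly. Continuous dependence on the initial state controls the remaining finite time interval. ∎

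**Proof of Corollary 2.** Choose points $c^1,c^2,\ldots\in\mathcal X$ such that every point of $\mathcal X$ lies below one of them. Every solution of $y'\le f(y)$ in a Hardy field is bounded above by $\phi(t-r,c^j)$ for some integers $r,j$. By (F4), some maximal Hardy field contains an element that exceeds all components of these countably many germs.

That field satisfies the sentence saying that the solutions of $y\in\mathcal X$, $y'\le f(y)$ have a common upper bound. By (F2), so does $\mathbb T$, where the bound may be taken to be $\exp_k(t)$ for some $k$.

Thus $\mathbb T$ satisfies the following sentence: there are positive $e_0,\dots,e_k$ with $e_0'=1$ and $e_{j+1}'=e_j'e_{j+1}$, such that $e_k$ bounds all these solutions. Every maximal Hardy field satisfies it too, and there $e_k\le\exp_{k+1}(t)$. Proposition 1 now bounds each trajectory from above. Reflection gives the lower bound. ∎

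## 8 An algorithm for deciding global stability

**Proof of Theorem 2.** Each condition in Definition 1 is a first-order statement about real numbers, so Tarski's algorithm [18] decides admissibility. The same algorithm converts (3) into a Boolean combination of polynomial inequalities in $(\tau',y,y')$ with rational coefficients. Each criterion of Theorem 1 then becomes an explicit sentence without parameters, which (F1) decides. ∎

For instance, let $f$ be polynomial on $\mathbb R^n$ and $x^*=0$. Let $c$ and $\epsilon$ range over constants, and let $\mathbf 1$ be the vector of ones. The origin is GAS exactly when
$$\forall\tau,y\ \Big[\big(\tau'>0\ \wedge\ y'\le\tau'f(y)\big)\Rightarrow\Big((\exists c\ \,y\le c\mathbf 1)\ \wedge\ \big((\forall c\ \,c<\tau)\Rightarrow\forall\epsilon>0\ \,y\le\epsilon\mathbf 1\big)\Big)\Big]$$
holds in $\mathbb T$ for both $f(x)$ and $-f(-x)$.

**Proof of Corollary 1.** The same construction, with $p$ left free, gives a formula that defines the set in question in $\mathbb T$. The set is semialgebraic by (F1). Quantifying $p$ over the constants turns emptiness and containment into sentences, which (F1) decides. ∎

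## 9 Applications

**Example 1 (continued).** Put $a=(2d)^{-1/2}$, so that $d\le1/12$ means $a\ge\sqrt6$.

*Failure of global stability for $d\le1/12$.* Take $\tau=t$ and
$$y_3=a\,t^{-1/2},\qquad y_2=\tfrac a3\,t^{1/2}+1,\qquad y_1=y_2+\tfrac16y_3.$$
The second and third equations of (4) hold exactly. Moreover,
$$f_1(y)-y_1'=y_2\big(\tfrac12y_2y_3-1\big)+O(t^{-1/2}),\qquad \tfrac12y_2y_3=\tfrac{a^2}6+\tfrac12y_3.$$
For $a\ge\sqrt6$, the first expression is at least $1+O(t^{-1/2})$. Thus $y$ is an escaping subsolution, and some trajectory is unbounded.

*Global stability for $d>1/12$.* Along a trajectory, $x_3$ is bounded. So $|x_1|$ decreases whenever it is large and at least $2|x_2|$. Hence $\max(|x_1|,2|x_2|)$ grows at most exponentially, and the system is forward complete.

Since $f$ is odd and the system is monotone, it suffices to prove that nonnegative trajectories tend to zero. Let $y\ge0$ be given by Proposition 1. Scalar comparison gives $y_3\le(a+o(1))t^{-1/2}$.

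If $y_2$ is bounded, the first inequality of $y'\le f(y)$ shows that $y_1$ is bounded too. The limit $L$ of $y$ then satisfies $L\ge0$, $L_3=0$ and $f(L)\ge0$. This forces $L=0$.

If $y_2\to\infty$, then $y_1\ge y_2+y_2'>y_2$ and $y_1'>0$. Therefore
$$y_1^3-y_2^3+y_1<y_3y_1^2.$$
It follows that $y_1/y_2\to1$. Since $y_1^3-y_2^3\ge3y_2^2y_2'$, we obtain
$$3y_2'+1/y_2\le(a+o(1))t^{-1/2}.$$
In a Hardy field the limit $\kappa=\lim2\sqrt t\,y_2'$ exists in $[0,\infty]$, and then $y_2/\sqrt t\to\kappa$. Hence $a\ge3\kappa/2+1/\kappa\ge\sqrt6$, a contradiction.

*Absence of separable Lyapunov functions.* Suppose $\sum_iV_i(x_i)$ is proper, locally Lipschitz and nonincreasing along (4). Then $\sum_iV_i'(x_i)f_i(x)\le0$ almost everywhere. So $V_1+V_2+12d\,V_3$ is proper and nonincreasing for the system with parameter $1/12$. That system has an unbounded trajectory, which is a contradiction.

If instead $\max_iV_i(x_i)$ is proper and nonincreasing, every point lies in a compact invariant box, namely a connected component of a sublevel set. Invariance of a box depends only on the signs of the $f_i$ on its faces. These signs do not depend on $d$, and we reach the same contradiction. ∎

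**Example 2 (Comparison systems).** Dissipation inequalities for the nodes of a network lead to the comparison system
$$\dot x_i=-\alpha_i(x_i)+\sum_{j\ne i}\gamma_{ij}(x_j),\qquad x\ge0;$$
see [8, 14]. Suppose the functions $\alpha_i,\gamma_{ij}$ are locally Lipschitz, semialgebraic over the rationals and zero at the origin, and that the $\gamma_{ij}$ are nondecreasing. The system is then admissible, so Theorem 2 decides whether its origin is GAS. The decay rates $\alpha_i$ may saturate or tend to zero at infinity, and no small-gain margin is required. If the gains depend semialgebraically on design parameters, Corollary 1 decides whether some choice makes the comparison system GAS. ∎

## 10 Discussion

### 10.1 Relationship to separable Lyapunov functions

The existence of a global Lyapunov function that is separable in the state is unaffected by multiplying each equation by a positive constant. Local asymptotic stability of monotone systems on the orthant has the same invariance [10]. Example 1 shows that global stability lacks it, even for cubic systems on $\mathbb R^3$. Consequently, no increase in the degree of the weights in [8] can make that search complete. Theorem 1 retains the relative speeds of the coordinates because all of them use one clock.

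### 10.2 Limitations

Our algorithm invokes the decision procedure for $\mathbb T$. We prove no complexity bound and do not propose it as a practical substitute for convex optimization. Proposition 1 can, however, be used by hand. It allows one to assume that all the limits in an asymptotic calculation exist, as we did in Example 1.

The proof compares one coordinate at a time. It extends to other orthant orders by changes of sign, but we make no claim for general cones. It also does not cover discrete time, delays or periodic forcing.

## 11 Conclusions

For autonomous monotone systems on products of intervals with a locally Lipschitz semialgebraic vector field, every failure of global stability has a nonoscillating witness. This makes global stability decidable for rational data and semialgebraic in the parameters. The witnesses come from an envelope theorem that applies to arbitrary continuous functions. The complexity of the decision problem remains open.
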